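# A Markov obstruction for true INAR processes with application

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to build an autoregressive model on $\mathbb Z$ is to subtract two independent count processes. The skew true INAR(1) process of Barreto-Souza and Bourguignon (2013) arises in this way and has been stated to be a Markov chain. We ask whether it is, and whether any process of its kind can be. We prove that a stationary infinitely divisible Markov chain on $\mathbb Z$ with finite variance and conditional mean $c+\alpha z$, $0<|\alpha|<1$, must be bounded on one side. No form is assumed for the marginal law or for the thinning, and the result extends to $\mathbb Z^d$. We also prove that the difference of two independent infinitely divisible first-order count autoregressions is not Markov of any finite order. As an application, we find the exact rate at which a large remote observation inflates the conditional variance of the skew true INAR(1) process.

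## 1 Introduction

The Poisson INAR(1) process of McKenzie (1985) and Al-Osh and Alzaid (1987) shares three properties with the Gaussian AR(1) process. It is a Markov chain, so its likelihood factorizes. Its conditional mean is linear, so it is easy to forecast. It is infinitely divisible, so it can be viewed as the aggregate of any number of independent and identically distributed (iid) series. The geometric NGINAR(1) process of Ristić et al. (2009) has the same three properties.

Series that take both signs need other models, such as those based on signed thinning (Kim and Park, 2008); see Aknouche et al. (2026) for a recent account. Freeland (2010) obtained his true INAR(1) process (TINAR) from the difference of two latent Poisson INAR(1) processes. Barreto-Souza and Bourguignon (2013) used two NGINAR(1) processes and obtained the skew true INAR(1) process (STINAR), whose marginals are skew discrete Laplace. Related constructions are due to Nastić et al. (2016) and Djordjević (2017).

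Proposition 2.4(i) of Barreto-Souza and Bourguignon (2013) infers from the representation as a difference that the STINAR(1) process is Markov. If so, it would have all three properties on the whole of $\mathbb Z$. However, a function of a Markov chain is Markov only in special circumstances (Burke and Rosenblatt, 1958; Rogers and Pitman, 1981). The sum of the two latent processes is one such function, so the matter has to be decided by an argument.

The closest earlier work that we know is by Wolpert and Brown (2021). They study stationary, reversible, infinitely divisible Markov chains on the nonnegative integers, and arrive at the Poisson and negative binomial branching processes. Their method conditions in turn on the values $0,1,2,\dots$, each of which can be split into jumps in only finitely many ways. It also applies the Markov factorization to every convolution root of the process. When jumps of both signs are present, every value has infinitely many splittings, and this induction cannot start.

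We ask whether any integer-valued process that is unbounded in both directions can have all three properties. The answer is no, provided the variance is finite and the autoregressive coefficient differs from $0$ and $\pm1$. The main gains over earlier work are:

- *Arbitrary marginals and dynamics.* We assume no reversibility, symmetry or thinning mechanism, and we require the Markov property only of the process itself. The result holds in every dimension (Theorem 4.1).
- *All Markov orders.* For differences of independent infinitely divisible first-order count autoregressions, no finite number of lags restores the Markov property. This covers the TINAR(1) and STINAR(1) processes, and there is a version for autoregressions of higher order (Theorems 4.3 and 4.4).
- *An exact measure of the failure.* For the STINAR(1) process, a large observation at any fixed lag makes the conditional variance grow linearly, with an explicit slope (Proposition 5.1).

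Section 2 defines the class of processes. Section 3 expresses conditional moments through the Lévy measure and proves a cancellation property, which is our main tool. The results on the Markov property are in Section 4, and Section 5 applies them to the STINAR(1) process.

## 2 IDAR processes

We write $\mathbb N=\{0,1,\dots\}$. All processes are strictly stationary and indexed by $\mathbb Z$, and $\mathcal F_t=\sigma(Z_s:s\le t)$. A process $\{Z_t\}$ is *Markov of order $p$* if the conditional law of its future given $\mathcal F_t$ depends only on $Z_{t-p+1},\dots,Z_t$. It is *infinitely divisible* (ID) if all its finite-dimensional laws are.

An ID law that has an atom has no Gaussian part and has a finite Lévy measure (Sato, 1999, Theorem 27.4). Hence an ID vector $V$ with values in $\mathbb Z^d$ has a unique representation

$$V\stackrel d=w+\sum_{y\in\mathbb Z^d\setminus\{0\}}yN_y,\tag{1}$$

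where $w\in\mathbb Z^d$ and the $N_y$ are independent Poisson variables with summable means $\nu(y)$. We set $\nu(0)=0$ and call $y$ a *Lévy atom* of $V$ if $\nu(y)>0$. If $w=0$, then $V$ is *compound Poisson*.

We use three standard consequences of (1):

- The Lévy measure of a subvector is the projection of $\nu$, with the mass at the origin removed.
- The Lévy measures of independent summands add.
- $V$ has finite second moments if and only if $\sum|y|^2\nu(y)<\infty$, and then $\mathrm{Cov}(V_r,V_s)=\sum y_ry_s\nu(y)$.

For a stationary process the shift $w$ is the same at all times. We subtract it, and so assume throughout that it is zero.

**Definition 2.1.** (IDAR($q$) process) An ID process $\{Z_t\}$ with values in $\mathbb Z$ and with finite positive variance is an IDAR($q$) process if

$$E(Z_t\mid\mathcal F_{t-1})=c+\alpha_1Z_{t-1}+\dots+\alpha_qZ_{t-q},$$

where every root of $x^q-\alpha_1x^{q-1}-\dots-\alpha_q$ has modulus in $(0,1)$.

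**Remark 2.1.** Let $u_m=\alpha_1u_{m-1}+\dots+\alpha_qu_{m-q}$ for $m\ge1$, with $u_{1-q},\dots,u_0$ not all zero. Then $u_m\to0$. Also $u_m\ne0$ for infinitely many $m$, because $\alpha_q\neq0$ and so $q$ consecutive zeros would propagate backwards. This applies to $u_m=\mathrm{Cov}(Z_0,Z_m)$. It also applies to the values at any nonzero point of the linear forms $\ell_m$ defined by

$$E(Z_m\mid\mathcal F_0)=c_m+\ell_m(Z_{1-q},\dots,Z_0).$$

**Definition 2.2.** (Paths and shocks) A *path* on $[s,t]$ of an ID process is a Lévy atom of $(Z_s,\dots,Z_t)$. The process has *positive shocks* if it has paths $(0,\dots,0,j)$ with $j>0$ of every length. *Negative shocks* are defined in the same way, with $j<0$.

By the projection property, every path extends to a path on any larger interval.

Our basic examples are the stationary solutions of

$$X_t=\sum_{i=1}^{X_{t-1}}W_{ti}+\epsilon_t,\tag{2}$$

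where $\{W_{ti}\}$ and $\{\epsilon_t\}$ are independent iid families on $\mathbb N$ with finite variances, $E(W_{ti})=\alpha\in(0,1)$ and $E(\epsilon_t)>0$. In the NGINAR(1) process (Ristić et al., 2009), the $W_{ti}$ are geometric and the sum in (2) is written $\alpha\ast X_{t-1}$. Its marginal law is geometric with mean $\mu$, where $\alpha\le\mu/(1+\mu)$, and

$$E(s^{\epsilon_t})=\frac{1+\alpha(1+\mu)(1-s)}{[1+\mu(1-s)][1+\alpha(1-s)]}.\tag{3}$$

**Proposition 2.2.**

*(i) If $\epsilon_t$ is compound Poisson, then (2) is an IDAR(1) process. This includes the Poisson INAR(1) and NGINAR(1) processes.*

*(ii) Every IDAR($q$) process with values in $\mathbb N$ has positive shocks.*

**Proof.** (i) The stationary solution is the sum over $s$ of the independent processes that count the $\epsilon_s$ immigrants of time $s$ and their descendants. On a finite time interval, each of these is a sum of a compound Poisson number of iid vectors, and hence is ID. Independent sums and limits preserve infinite divisibility. The moment conditions are standard.

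For the NGINAR(1) process, put $r(x)=x/(1+x)$. For $j\ge1$, the coefficient of $s^j$ in the logarithm of (3) is

$$\frac{r(\mu)^j+r(\alpha)^j-r(\alpha(1+\mu))^j}{j}.$$

This is positive because $\alpha(1+\mu)\le\mu$, so $\epsilon_t$ is compound Poisson.

(ii) All paths have nonnegative entries. Let $\tau_n$ be the total Lévy mass of $(Z_1,\dots,Z_n)$. Then $\tau_n-\tau_{n-1}$ is the mass of the paths $(0,\dots,0,j)$ of length $n$, and by stationarity it is nonincreasing in $n$. If it vanished for some $n$, then $P(Z_1=\dots=Z_n=0)=e^{-\tau_n}$ would be bounded away from zero. This is impossible, since the autocovariances tend to zero and so the sample mean converges in $L^2$ to $E(Z_0)>0$. $\square$

The argument for (i) also applies to the INAR($q$) processes of Du and Li (1991) with compound Poisson innovations.

## 3 Conditional moments and Lévy atoms

We denote convolution by $\star$ and Fourier transforms by a hat. The first result comes from differentiating the Lévy–Khintchine formula, a classical device in characterization problems; see, for instance, Wesołowski (1993). What matters here is its last assertion: an integer-valued variable cannot equal a fractional forecast.

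**Proposition 3.1.** *Let $(V,C)$ be compound Poisson on $\mathbb Z^d\times\mathbb Z$, with finite second moments and Lévy measure $\nu$. Let $\rho$ be the probability function of $V$. For a linear form $\ell$, put $R=C-\ell(V)$ and*

$$\gamma(y)=\sum_z(z-\ell(y))\,\nu(y,z),\qquad\beta(y)=\sum_z(z-\ell(y))^2\,\nu(y,z).$$

*Then the following statements hold, the left sides being read as zero when $\rho(v)=0$.*

*(i) $\rho(v)E(R\mid V=v)=(\gamma\star\rho)(v)$ for all $v$.*

*(ii) If $E(R\mid V)$ is constant, then $\gamma(y)=0$ for all $y\ne0$.*

*(iii) If $E(R\mid V)$ is constant, then $\rho(v)\mathrm{Var}(C\mid V=v)=(\beta\star\rho)(v)$ for all $v$.*

*Moreover, $\beta(y)>0$ for every Lévy atom $y$ of $V$ such that $\ell(y)\notin\mathbb Z$.*

**Proof.** We have

$$E\big(e^{\mathrm i\langle s,V\rangle+\mathrm iuR}\big)=\exp\sum_{y,z}\big(e^{\mathrm i\langle s,y\rangle+\mathrm iu(z-\ell(y))}-1\big)\nu(y,z).$$

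Differentiating once and twice at $u=0$ gives

$$E\big(Re^{\mathrm i\langle s,V\rangle}\big)=\hat\gamma(s)\hat\rho(s),\qquad E\big(R^2e^{\mathrm i\langle s,V\rangle}\big)=\big[\hat\beta(s)+\hat\gamma(s)^2\big]\hat\rho(s).$$

The first identity is (i). If $E(R\mid V)=c$, it gives $\hat\gamma\equiv c$, because $\hat\rho$ has no zeros. This proves (ii). The second identity then reads $E[(R^2-c^2)e^{\mathrm i\langle s,V\rangle}]=\hat\beta(s)\hat\rho(s)$, which is (iii). The last assertion holds because $z$ ranges over the integers. $\square$

We next ask what happens when the ratio $(\beta\star\rho)/\rho$ ignores some of the coordinates. The answer is that atoms of $\beta$ which cancel in the remaining coordinates must cancel altogether.

**Proposition 3.2.** *Let $(A,B)$ take values in $\mathbb Z^{d'}\times\mathbb Z^d$ and have probability function $\rho$, and let $B$ be compound Poisson. Suppose that a finite nonnegative measure $\beta$ on $\mathbb Z^{d'}\times\mathbb Z^d$ and a function $b$ satisfy*

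$$(\beta\star\rho)(a,x)=b(x)\rho(a,x)\quad\text{for all }(a,x).\tag{4}$$

*Let $(a_1,j_1),\dots,(a_k,j_k)$ be atoms of $\beta$, not necessarily distinct, such that each $j_i$ is a Lévy atom of $B$. If $j_1+\dots+j_k=0$, then $a_1+\dots+a_k=0$.*

**Remark 3.3.** The statement is modelled on the equality case in Wielandt's (1950) comparison of a complex matrix with a nonnegative one. The proof uses a Doob transform and a bounded martingale, as in the martingale proof of the Choquet–Deny theorem. The difficulty is that the transformed chain is inhomogeneous in space and may be transient. Steps 1 to 3 show that it nevertheless keeps making a prescribed loop.

**Proof of Proposition 3.2.** Let $\pi$ and $\lambda$ be the probability function and the Lévy measure of $B$, and let $S=\{x:\pi(x)>0\}$. Note that $0\in S$. Adding a unit mass at the origin to $\beta$, and $1$ to $b$, we may assume that $b\ge1$ on $S$. Write $\bar\beta(j)=\sum_a\beta(a,j)$, and let $\|\beta\|$ be the total mass of $\beta$.

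Summing (4) over $a$ gives $\bar\beta\star\pi=b\pi$. Hence, for $x\in S$,

$$Q_x(a,j)=\frac{\beta(a,j)\,\pi(x-j)}{b(x)\,\pi(x)}$$

is a probability function. Let $\{\xi_n\}$ be the Markov chain on $S$ which, at $x$, draws $(a,j)$ from $Q_x$ and moves to $x-j$. It starts at $0$, except under $E_x$, where it starts at $x$. Let $T_n$ be the sum of the $a$-components of the first $n$ draws.

*Step 1: $b$ is often bounded along the chain.* The ratios of $\pi$ telescope, so that

$$E\prod_{i<n}b(\xi_i)\le\frac{\|\beta\|^n}{\pi(0)}.$$

By Jensen's inequality, $\sum_{i<n}E\log b(\xi_i)\le n\log\|\beta\|-\log\pi(0)$. Put

$$h(x)=E_x\sum_{i<k}\log b(\xi_i)\ge0.$$

The Cesàro means of $Eh(\xi_n)$ are then bounded. By Markov's inequality, there is $H<\infty$ such that

$$P(h(\xi_n)\le H)\ge3/4\quad\text{for infinitely many }n.\tag{5}$$

*Step 2: for each $K\geq1$ there is $\delta(K)>0$ such that, for $x\in S$, $b(x)\le K$ implies $Q_x(a_i,j_i)\ge\delta(K)$ for all $i$.* Write $B=\sum jN_j$ as in (1). The Poisson form of the probabilities gives

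$$E(N_j\mid B=x)=\lambda(j)\frac{\pi(x-j)}{\pi(x)}.\tag{6}$$

Let $J=\{j_1,\dots,j_k\}$, $N=\sum_{j\in J}N_j$ and $L=\max_{j\in J}\lambda(j)/\bar\beta(j)$. By (6), $E(N\mid B=x)\le Lb(x)\le LK$. Hence $P(N\le2LK\mid B=x)\ge1/2$.

Consider the map on finitely supported configurations $(N_j)$ that increases each $N_j$ by the multiplicity of $j$ in the list $j_1,\dots,j_k$. It is injective, and it preserves $B$ because the list sums to zero. On $\{N\le2LK\}$ it multiplies the probability of a configuration by at least

$$\zeta=(2LK+k)^{-k}\prod_{i=1}^k\lambda(j_i).$$

Every image configuration has $N_j\ge1$ for all $j\in J$. Therefore $E(N_j\mid B=x)\ge\zeta/2$ for $j\in J$, and (6) gives

$$Q_x(a_i,j_i)\ge\frac{\zeta\,\beta(a_i,j_i)}{2K\lambda(j_i)}.$$

*Step 3: there is $\varepsilon>0$ such that, from any $x\in S$ with $h(x)\le H$, the first $k$ draws are $(a_1,j_1),\dots,(a_k,j_k)$ with probability at least $\varepsilon$.* Put $x_i=x-j_1-\dots-j_i$ and $\varepsilon_0=1$. Suppose that $i<k$ and that the first $i$ draws are the prescribed ones with probability at least $\varepsilon_i>0$. Since $\log b\ge0$, we have

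$$\varepsilon_i\log b(x_i)\le h(x)\le H.$$

By Step 2, we can take $\varepsilon_{i+1}=\varepsilon_i\,\delta(e^{H/\varepsilon_i})$. These numbers do not depend on $x$, so $\varepsilon=\varepsilon_k$ has the required property.

*Step 4: the martingale.* Let $f(x)=E(e^{\mathrm i\langle u,A\rangle}\mid B=x)$, with $u$ so close to the origin that $|f(0)|\ge7/8$. Multiplying (4) by $e^{\mathrm i\langle u,a\rangle}$ and summing over $a$, we get

$$f(x)=\sum_{a,j}Q_x(a,j)\,e^{\mathrm i\langle u,a\rangle}f(x-j),\qquad x\in S.$$

Thus $M_n=e^{\mathrm i\langle u,T_n\rangle}f(\xi_n)$ is a martingale with $|M_n|\le1$. Since $E|M_n|\ge7/8$, we have $P(|M_n|\ge1/2)\ge3/4$. By (5), the event $\{h(\xi_n)\le H,\ |M_n|\ge1/2\}$ has probability at least $1/2$ for infinitely many $n$.

If this event is followed by the $k$ prescribed draws, then $\xi_{n+k}=\xi_n$ and $M_{n+k}=e^{\mathrm i\langle u,a_1+\dots+a_k\rangle}M_n$. By Step 3,

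$$E|M_{n+k}-M_n|\ge\frac\varepsilon4\,\big|e^{\mathrm i\langle u,a_1+\dots+a_k\rangle}-1\big|$$

for infinitely many $n$. A bounded martingale converges in $L^1$, so the right side is zero. This holds for all $u$ near the origin, and hence $a_1+\dots+a_k=0$. $\square$

The two results combine as follows.

**Proposition 3.4.** *Let $(A,B,C_1,\dots,C_M)$ be an integer-valued compound Poisson vector with finite second moments, the $C_m$ being scalar. Suppose that, for each $m$, $E(C_m\mid A,B)=c_m+\ell_m(B)$ with $\ell_m$ linear, and that $\mathrm{Var}(C_m\mid A,B)$ is a function of $B$. Let $(a_1,j_1),\dots,(a_k,j_k)$ be Lévy atoms of $(A,B)$ such that, for each $i$, some $\ell_m(j_i)$ is not an integer. If $\sum j_i=0$, then $\sum a_i=0$.*

**Proof.** Apply Proposition 3.1(iii) with $V=(A,B)$ to each $C_m$, and add the resulting measures. Their sum satisfies (4) and charges every $(a_i,j_i)$. Each $j_i$ is nonzero and is therefore a Lévy atom of $B$. Proposition 3.2 now applies. $\square$

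## 4 Markov property

We begin with first-order chains in any dimension. A *vanishing sum* is a nonempty finite list of vectors, repetitions allowed, that sums to zero. We use the following elementary fact.

**(R)** If finitely many integer vectors satisfy a linear relation with positive real coefficients, then they satisfy one with positive integer coefficients.

Indeed, the rational solutions of a homogeneous linear system with integer coefficients are dense among its real solutions.

**Theorem 4.1.** *Let $\{Z_t\}$ be a stationary ID Markov chain on $\mathbb Z^d$ with finite second moments and*

$$E(Z_t\mid Z_{t-1})=c+\Phi Z_{t-1},$$

*where every eigenvalue of $\Phi$ has modulus in $(0,1)$. Then there is no vanishing sum of Lévy atoms of $Z_t$, and $Z_t$ takes its values in a half-space.*

*In particular, an IDAR(1) process whose marginal law is unbounded above and below is not a Markov chain.*

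**Remark 4.2.** Let $\{X_t\}$ and $\{Y_t\}$ be independent NGINAR(1) processes with the same $\alpha$. They show the role of the hypotheses when $d=1$.

- The one-sided process $X_t$ is a Markov IDAR(1) process.
- The two-sided process $X_t-Y_t$ is an IDAR(1) process, so it lacks only the Markov property.
- The process $X_t-\sqrt2\,Y_t$ is two-sided and ID, and has a linear conditional mean. It is also Markov, being a one-to-one function of $(X_t,Y_t)$. It lacks only integer values.
- The stationary Markov chain whose consecutive pairs have the law of $(X_0-Y_0,X_1-Y_1)$ lacks only infinite divisibility, even though these pairs are ID.

Finally, the coefficients $0$, $1$ and $-1$ are realized on $\mathbb Z$ by iid, constant and alternating sequences.

**Proof of Theorem 4.1.** Let $\lambda$ and $\nu$ be the Lévy measures of $Z_0$ and $(Z_{-1},Z_0)$. Proposition 3.1(ii), applied to each coordinate of $Z_0$, gives

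$$\sum_z z\,\nu(j,z)=\lambda(j)\,\Phi j,\qquad j\ne0.\tag{7}$$

If $j\neq0$, then $\Phi^mj$ is nonzero and tends to zero, so it lies outside $\mathbb Z^d$ for large $m$. We apply Proposition 3.4 with $A=Z_{-1}$, $B=Z_0$ and the coordinates of $Z_m$, for a large $m$. Its assumptions follow from the Markov property. For atoms $(a_i,j_i)$ of $\nu$ with all $j_i\ne0$, we obtain

$$\sum j_i=0\ \Longrightarrow\ \sum a_i=0.\tag{8}$$

Let $\Lambda$ be the set of atoms of $\lambda$ that occur in some vanishing sum of atoms of $\lambda$. Suppose that $\Lambda$ is nonempty, and let $U$ be its real linear span. We show that the members of $\Lambda$ evolve deterministically, first backwards and then forwards.

Let $\Gamma$ be the set of atoms $(a,j)$ of $\nu$ with $j\in\Lambda$. By (8), every member of $\Gamma$ occurs in a vanishing sum of members of $\Gamma$. The additive semigroup generated by $\Gamma$ is therefore a group. By (8) again, this group contains no element $(a,0)$ with $a\ne0$. It is thus the graph of an additive map on a subgroup of $\mathbb Z^d$, which extends to a linear map $\Psi$ on $U$. Hence

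$$a=\Psi j\quad\text{for all }(a,j)\in\Gamma.\tag{9}$$

In a vanishing sum of members of $\Gamma$, the nonzero first components are atoms of $\lambda$ and sum to zero. Hence $\Psi\Lambda\subset\Lambda\cup\{0\}$.

We next show that $\Lambda\subset\Psi\Lambda$. Let $j_1,\dots,j_k$ be a vanishing sum of atoms of $\lambda$. The mean of a discrete probability law on $\mathbb R^d$ is a finite convex combination of its atoms. By (7), each $\Phi j_i$ is therefore a combination, with positive weights, of finitely many vectors $z$ such that $\nu(j_i,z)>0$. At least one of them is nonzero, since $\Phi j_i\neq0$. As $\sum\Phi j_i=0$, fact (R) shows that all the nonzero vectors $z$ so used belong to $\Lambda$. By (9), $\Psi z=j_i$ for each nonzero $z$ used for $j_i$.

It follows that $\Psi$ maps $U$ onto itself. It is therefore invertible, and it permutes $\Lambda$. For $j\in\Lambda$, (9) and stationarity give

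$$\lambda(j)=\nu(\Psi j,j)\le\lambda(\Psi j).$$

The two ends have the same finite sum over $\Lambda$, so equality holds for every $j\in\Lambda$. Thus $\nu(\Psi j,\cdot)$ is concentrated at $j$, and (7) gives $\Phi\Psi j=j$. Hence $\Phi$ permutes $\Lambda$, a nonempty set of nonzero integer vectors. This contradicts $\Phi^m\to0$, so $\Lambda$ is empty.

By (R), the convex cone generated by the atoms of $\lambda$ is then not the whole of $\mathbb R^d$. It therefore lies in a closed half-space, and by (1) so does $Z_t$. $\square$

We now turn to the Markov property of higher order.

**Theorem 4.3.** *An IDAR($q$) process with both positive and negative shocks is not Markov of any finite order.*

**Proof.** Call a path of length at least $q$ *alive* if its last $q$ entries are not all zero. An alive path $y$ on $[s,t]$ has an alive extension to $[s,t+1]$. Indeed, if its last $q-1$ entries are not all zero, then every extension is alive. Otherwise, Proposition 3.1(ii) shows that the Lévy mean of the next entry over all extensions is $\alpha_qy_{t-q+1}\neq0$, so some extension has a nonzero last entry.

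Suppose that the process is Markov of order $p$. We may take $p\ge q$. By Remark 2.1, there is $n\ge p+q$ with $\mathrm{Cov}(Z_{-n},Z_0)\ne0$. Hence there is a path $y$ on $[-n,0]$ with $y_{-n}\ne0$ and $y_0\ne0$.

For each $r\in\{1-p,\dots,0\}$, take a positive and a negative shock on $[-n,r]$, and extend them to alive paths $y^{r,+}$ and $y^{r,-}$ on $[-n,0]$. These paths vanish before time $r$ and have opposite signs at time $r$.

Start from $y$ and, for $r=1-p,\dots,0$ in turn, add a nonnegative rational multiple of $y^{r,+}$ or $y^{r,-}$ that cancels the entry at time $r$. No addition changes an earlier entry. After clearing denominators, we obtain a finite list of alive paths whose sum vanishes at the times $1-p,\dots,0$ but not at time $-n$.

Now take $A=(Z_{-n},\dots,Z_{-p})$, $B=(Z_{1-p},\dots,Z_0)$ and $C_m=Z_m$ for $m\le M$. The Markov property makes each $\mathrm{Var}(C_m\mid A,B)$ a function of $B$. By Remark 2.1, every alive path has some forecast $\ell_m$ with modulus in $(0,1)$. For $M$ large, our list therefore contradicts Proposition 3.4. $\square$

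For differences of count processes the condition on shocks is automatic. In the first-order case we can also allow different coefficients, although the difference then need not have a linear conditional mean.

**Theorem 4.4.** *Let $\{X_t\}$ and $\{Y_t\}$ be independent IDAR($q$) processes with values in $\mathbb N$. Suppose that $q=1$, or that the two processes have the same coefficients $\alpha_1,\dots,\alpha_q$. Then $Z_t=X_t-Y_t$ is not Markov of any finite order.*

**Proof.** The Lévy measures of $Z$ are the sums of those of $X$ and $-Y$. By Proposition 2.2(ii), $Z$ has shocks of both signs. If the coefficients agree, then conditioning first on the past of both latent processes shows that $Z$ is an IDAR($q$) process, and Theorem 4.3 applies.

It remains to treat $q=1$ with distinct coefficients, $\alpha$ for $X$ and $\alpha'$ for $Y$. Replacing $Z$ by $-Z$ if necessary, we assume that $\alpha>\alpha'$. Suppose that $Z$ is Markov of order $p$.

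Repeat the construction in the previous proof, taking $y$ and the $y^{r,+}$ from $X$, and the $y^{r,-}$ from $-Y$. This gives a list of paths of $Z$ on $[-n,0]$, all with nonzero last entry, whose sum vanishes at the last $p$ times but not at time $-n$.

Let $V=(A,B)$ be as before, with Lévy measure $\nu$, and put $R=Z_1-\tfrac12(\alpha+\alpha')Z_0$. The paths of $X$ are nonnegative and those of $-Y$ are nonpositive. Applying Proposition 3.1(ii) to $X$ and to $-Y$ separately, we find that the function $\gamma$ associated with $R$ is

$$\gamma(y)=\tfrac12(\alpha-\alpha')\,|y_0|\,\nu(y),\qquad y\ne0.$$

The Markov property makes $E(R\mid V)$ a function of $B$. By Proposition 3.1(i), the nonnegative measure $\beta=\gamma1_{\{y\ne0\}}$ satisfies (4) with $b(x)=E(R\mid B=x)-\gamma(0)$. It charges every path in our list, which contradicts Proposition 3.2. $\square$

**Remark 4.5.** We have not determined whether a nonlinear conditional mean would permit a nontrivial two-sided ID Markov chain. Nor have we determined whether a two-sided marginal law can replace the condition on shocks in Theorem 4.3.

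## 5 Application

Let $X_t=\alpha\ast X_{t-1}+\epsilon_t$ and $Y_t=\alpha\ast Y_{t-1}+\eta_t$ be independent NGINAR(1) processes with means $\mu_1$ and $\mu_2$, and let $Z_t=X_t-Y_t$.

Barreto-Souza and Bourguignon (2013) specify their thinning operator only in distribution. Their definition can thus be read as giving $\{Z_t\}$, or as giving the Markov chain with the same law of consecutive pairs. Our results show that these are different processes. The first is not Markov of any order. The second is not ID, and so it is not a difference of independent ID processes of any kind. The same statements hold for the TINAR(1) process.

We now measure the memory of $\{Z_t\}$. With $\sigma_\varepsilon^2=\mathrm{Var}(\epsilon_t-\eta_t)$, those authors found that

$$\mathrm{Var}(Z_{t+1}\mid Z_t=z)=\sigma_\varepsilon^2+\alpha(1+\alpha)\Big(|z|+\frac{2\mu_1\mu_2}{1+\mu_1+\mu_2}\Big).\tag{10}$$

The variance given a longer history can exceed (10) by an arbitrarily large factor.

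**Proposition 5.1.** *Let $0<\alpha<\min\{\mu_1/(1+\mu_1),\,\mu_2/(1+\mu_2)\}$. For every $p\ge1$ and all integers $z_1,\dots,z_p$,*

$$\lim_{n\to\infty}\frac1n\mathrm{Var}(Z_{p+1}\mid Z_0=n,\,Z_1=z_1,\dots,Z_p=z_p)=\frac{2(1+\alpha)\,\alpha^{p+1}\mu_2}{1+\alpha+\mu_2}.$$

*The same holds with $Z_0=-n$, provided $\mu_2$ is replaced by $\mu_1$.*

**Remark 5.2.** Prediction intervals based on (10) can therefore be far too narrow after an outlier, even when the series has returned to ordinary values. Also, the product of the one-step conditional probabilities is not the likelihood of $\{Z_t\}$. The autocorrelation function and the limit law of the least squares estimator of $\alpha$ are not affected. The latter rests on ergodicity, on the linearity of $E(Z_t\mid\mathcal F_{t-1})$ and on the law of consecutive pairs, all of which remain valid.

**Proof of Proposition 5.1.** By symmetry it suffices to treat $Z_0=n$. Put

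$$r_i=\frac{\mu_i}{1+\mu_i},\qquad g(s)=\frac1{1+\alpha(1-s)},\qquad\kappa_p=\frac{\alpha^p\mu_2}{1+\alpha+\mu_2},$$

and define the events

$$D_n=\{Z_0=n,\,Z_1=z_1\},\qquad G_n=D_n\cap\{Z_2=z_2,\dots,Z_p=z_p\}.$$

Below, $K$ denotes positive constants that do not depend on $n$.

Given the latent history, $Z_{p+1}$ has variance $\sigma_\varepsilon^2+\alpha(1+\alpha)(X_p+Y_p)$ and a mean that depends only on $Z_p$. Hence

$$\mathrm{Var}(Z_{p+1}\mid G_n)=\sigma_\varepsilon^2+\alpha(1+\alpha)\big[2E(X_p\mid G_n)-z_p\big],$$

and we must show that $E(X_p\mid G_n)/n\to\kappa_p$.

By (3), $\epsilon_t$ is a mixture of geometric laws with means $\mu_1$ and $\alpha$. The first has weight $1-\alpha\mu_1/(\mu_1-\alpha)>0$. The same holds for $\eta_t$ with $\mu_2$. Thus

$$P(\epsilon_t=l)\ge r_1^l/K,\qquad P(\eta_t=l)\ge r_2^l/K,\qquad l\in\mathbb N.\tag{11}$$

The event $D_n$ occurs if $X_0=n$, $Y_0=0$, $\epsilon_1=|z_1|$ and $\eta_1=X_1-z_1$. By (11),

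$$P(D_n)\ge r_1^n\,g(r_2)^n/K.$$

In the other direction, $P(Y_0=m,Y_1=y)\le P(Y_1=y)\le r_2^y$. For $0<s\le1/r_2$, this gives

$$E(s^{X_1}1_{D_n})\le r_2^{-z_1}\sum_{m\ge0}r_1^{n+m}\,E\big[(r_2s)^{X_1}\mid X_0=n+m\big]\le Kr_1^n\,g(r_2s)^n.$$

Let $F$ be the $(p-1)$-fold iterate of $g$. For $s$ near $1$, the conditional expectation of $s^{X_p}$ given the latent history up to time $1$ is at most $KF(s)^{X_1}$. Therefore, for $u$ near $0$,

$$E(e^{uX_p}\mid D_n)\le Ke^{n\psi(u)},\qquad\psi(u)=\log\frac{g(r_2F(e^u))}{g(r_2)}.$$

Here $\psi(0)=0$ and $\psi'(0)=\alpha^{p-1}r_2\,g'(r_2)/g(r_2)=\kappa_p$.

Given $\delta>0$, choose a small $u>0$ such that $\psi(\pm u)\mp u\kappa_p\le u\delta/2$. Since $x^+\le e^{ux}/u$, we obtain

$$E\big[(|X_p-\kappa_pn|-\delta n)^+\mid D_n\big]\le Ke^{-u\delta n/2}.\tag{12}$$

It remains to show that the further conditioning on $G_n$ costs less than an exponential factor. Since $\kappa_1<1$, the case $p=1$ of (12) gives $P(X_1\le n\mid D_n)\to1$.

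Condition on any latent history up to time $t$ with $Z_t=z_t$ and $X_t\le Ln$, where $L\ge1$ is fixed. The variable $\Delta=\alpha\ast X_t-\alpha\ast Y_t$ has mean $\alpha z_t$ and variance at most $Kn$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|\Delta|\le K\sqrt n$ and $\alpha\ast X_t\le4Ln$. In that case, by (11), the event

$$\epsilon_{t+1}=(z_{t+1}-\Delta)^+,\qquad\eta_{t+1}=(\Delta-z_{t+1})^+$$

has conditional probability at least $e^{-K\sqrt n}$. It yields $Z_{t+1}=z_{t+1}$ and, for large $n$, $X_{t+1}\le5Ln$. After $p-1$ such steps we get $P(G_n\mid D_n)\ge e^{-K\sqrt n}$.

Together with (12), this gives

$$E\big(|X_p-\kappa_pn|\mid G_n\big)\le\delta n+Ke^{K\sqrt n-u\delta n/2}.$$

As $\delta$ is arbitrary, the result follows. $\square$

## References

Aknouche, A., Francq, C. and Goto, Y. (2026). Mixed difference integer-valued GARCH model for $\mathbb Z$-valued time series. arXiv:2603.13784.

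Al-Osh, M.A. and Alzaid, A.A. (1987). First-order integer-valued autoregressive (INAR(1)) process. *Journal of Time Series Analysis* **8**, 261–275.

Barreto-Souza, W. and Bourguignon, M. (2013). A skew true INAR(1) process with application. arXiv:1306.0156.

Burke, C.J. and Rosenblatt, M. (1958). A Markovian function of a Markov chain. *Annals of Mathematical Statistics* **29**, 1112–1122.

Djordjević, M.S. (2017). An extension on INAR models with discrete Laplace marginal distributions. *Communications in Statistics – Theory and Methods* **46**, 5896–5913.

Du, J.-G. and Li, Y. (1991). The integer-valued autoregressive (INAR($p$)) model. *Journal of Time Series Analysis* **12**, 129–142.

Freeland, R.K. (2010). True integer value time series. *AStA Advances in Statistical Analysis* **94**, 217–229.

Kim, H.-Y. and Park, Y. (2008). A non-stationary integer-valued autoregressive model. *Statistical Papers* **49**, 485–502.

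McKenzie, E. (1985). Some simple models for discrete variate time series. *Water Resources Bulletin* **21**, 645–650.

Nastić, A.S., Ristić, M.M. and Djordjević, M.S. (2016). An INAR model with discrete Laplace marginal distributions. *Brazilian Journal of Probability and Statistics* **30**, 107–126.

Ristić, M.M., Bakouch, H.S. and Nastić, A.S. (2009). A new geometric first-order integer-valued autoregressive (NGINAR(1)) process. *Journal of Statistical Planning and Inference* **139**, 2218–2226.

Rogers, L.C.G. and Pitman, J.W. (1981). Markov functions. *Annals of Probability* **9**, 573–582.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Wesołowski, J. (1993). Multivariate infinitely divisible distributions with the Gaussian second order conditional structure. In *Stability Problems for Stochastic Models*, Lecture Notes in Mathematics 1546. Springer.

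Wielandt, H. (1950). Unzerlegbare, nicht negative Matrizen. *Mathematische Zeitschrift* **52**, 642–648.

Wolpert, R.L. and Brown, L.D. (2021). Markov infinitely-divisible stationary time-reversible integer-valued processes. arXiv:2105.14591.
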